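# Estimating Markov-switching VARs without stationarity

Claude

*Autonomous unpublished manuscript*

*Abstract:* Likelihood theory for Markov-switching vector autoregressions (MS-VARs) assumes stationarity. We ask what one trajectory reveals when the regimes are latent and the roots are unrestricted. In the Gaussian model, the regression of each observation on its two neighbours can always be estimated at rate $T^{-1/2}$. It determines the model up to "reflections", which solve a Riccati equation common to all regimes. A parameter can be tested consistently against all others if and only if the kernels of its positive reflections cover a null set. We construct one estimator that is consistent for all non-explosive models, all irreducible models, and all testable models with commuting coefficients. Generic switching covariances make every choice of coefficients estimable if and only if there are at least as many regimes as variables. In a Monte Carlo design of Maung (2021), which is explosive as printed, the Lasso and SCAD likelihood estimators are inconsistent. Ours is root-$T$ consistent and recovers the sparsity pattern.

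## 1. Model

We study the Gaussian MS-VAR

$$y_t=A(S_t)y_{t-1}+\varepsilon_t,\qquad \varepsilon_t=\Sigma(S_t)^{1/2}e_t,\qquad y_0=0, \tag{1}$$

where $y_t\in\mathbb R^d$, the $e_t$ are independent standard normal vectors, and $S=\{S_t\}$ is a latent Markov chain on $\{1,\dots,M\}$ with transition matrix $p$. The matrices $A(s)$, $\Sigma(s)$ and $p$ are unknown. No stability condition is imposed.

Maung (2021) proposes Lasso and SCAD penalized likelihood estimators for large MS-VARs and analyses them under stationarity. The second Monte Carlo experiment of that paper, as printed, falls outside this assumption. Its coefficient matrix has two identical blocks, each with an eigenvalue above $1.27$, and a change of regime only reverses the sign of this matrix. The process therefore explodes, and each explosive root is double. Can such a model be estimated at all, and does the switching help or hurt?

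Explosive regimes are used to model bubbles (Hall et al., 1999), but the consistency theory for latent regimes relies on ergodicity. This is so in fixed dimension (Francq and Roussignol, 1998; Douc et al., 2004) and in high dimension (Maung, 2021; Li et al., 2022). With observed regimes, Sayedana et al. (2021) prove consistency of least squares under an average stability condition, and Hespanhol and Aswani (2019) treat unstable systems with bounded noise.

Without switching, least squares is inconsistent when an explosive root has geometric multiplicity above one (Nielsen, 2008; Sarkar and Rakhlin, 2019). Phillips and Magdalinos (2013) give a forward-instrument remedy for systems with common explosive roots. We know of no earlier consistency theory that allows both latent regimes and unrestricted roots.

We find that with $M\ge2$ the multiplicity of the roots no longer decides the matter. What counts is a system of equations that ties the coefficients of all regimes to their covariances. It gives an exact criterion for testability and, for commuting coefficients, for estimation. It also produces two effects of switching. Changing variances can make a repeated explosive root estimable, and a compact family of models can be testable at every point and yet admit no consistent estimator.

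Several of our tools are borrowed. Conditioning on alternate observations is due to Ogawara (1951); see also Besag (1974) and Dufour and Torrès (2000). The link between two-sided regressions and Riccati equations appears in the theory of reciprocal processes (Levy et al., 1990), and the link between Riccati solutions and invariant subspaces is classical (Lancaster and Rodman, 1995). We solve explosive components forward, as Nielsen (2008) and Phillips and Magdalinos (2013) do. The differential operators that remove mixture components are adapted from Liu and Moitra (2021).

Section 2 defines reflections and the estimator. Section 3 states the asymptotic results, Section 4 applies them to the Monte Carlo design, and Section 5 concludes. Proofs are in the appendix.

## 2. Problem formulation

### 2.1. Notation and reflections

Let $Q(s)=\Sigma(s)^{-1}$, $G(s)=Q(s)A(s)$ and $R(s)=A(s)^\top Q(s)A(s)$. Write $\theta=(A(s),Q(s))_{s\le M}$ and $\phi=(\theta,p)$. Parameters that differ only in the labels of the regimes are identified, and distances are minimized over relabellings. We write $|x|_Q^2=x^\top Qx$.

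Put $w_t=(y_{t-1}^\top,y_{t+1}^\top)^\top$ and $k_t=(S_t,S_{t+1})$. Given $S$ and the observations at dates of one parity, those at dates of the other parity are independent, with

$$y_t\sim\mathcal N(B_{k_t}w_t,\Omega_{k_t}),\qquad \Omega_{(s,s')}=\{Q(s)+R(s')\}^{-1},\qquad B_{(s,s')}=\Omega_{(s,s')}\,[\,G(s),\;G(s')^\top]. \tag{2}$$

This follows by completing the square and needs no stability. We call the $M^2$ pairs $(B_k,\Omega_k)$ the *components* of $\theta$. They are equivalent to the *two-sided parameter*

$$\psi(\theta)=\big(G(s),\;Q(s)+R(s')\big)_{s,s'\le M}.$$

If $\psi(\theta')=\psi(\theta)$, then $Q'(s)-Q(s)=R(s')-R'(s')$ for all $s,s'$, so both sides equal one symmetric matrix $X$. Hence $\theta'=\theta^X$, where

$$Q^X(s)=Q(s)+X,\qquad A^X(s)=Q^X(s)^{-1}G(s).$$

Since $R(s)-R^X(s)=A(s)^\top XA^X(s)$, the admissible $X$ are exactly the symmetric solutions of

$$Q(s)+X\succ0,\qquad X=A(s)^\top XA^X(s),\qquad s=1,\dots,M. \tag{3}$$

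We call them *reflections*, denote their set by $\mathcal X(\phi)$, and put $\phi^X=(\theta^X,p)$. Note that $0\in\mathcal X(\phi)$ and $\mathcal X(\phi^X)=\mathcal X(\phi)-X$. In a scalar autoregression with coefficient $a\notin\{0,\pm1\}$, the nonzero reflection replaces $a$ by $1/a$.

Reflections have a linear description. Write $X=FJ^{-1}F^\top$, where the columns of $F$ are an orthonormal basis of the range $W$ of $X$, and suppose that every $Q(s)+X\succ0$. By Lemma 1 below, $X$ is a reflection if and only if $W$ is invariant under every $A(s)^\top$ and

$$\bar A(s)J\bar A(s)^\top-J=F^\top\Sigma(s)F\quad\text{for all }s,\qquad \bar A(s)=F^\top A(s)F. \tag{4}$$

The same $J$ must serve all regimes.

Let $\mathcal X_+(\phi)$ be the set of *positive* reflections, meaning the nonzero positive semidefinite ones. We call $\phi$ **masked** if

$$\mathcal K(\phi)=\bigcup_{X\in\mathcal X_+(\phi)}\ker X$$

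has positive Lebesgue measure in $\mathbb R^d$.

### 2.2. An estimator for unrestricted roots

#### 2.2.1. The two-sided regression

We use bounded moment functions whose means vanish whichever regimes occur. Take a unit vector $a$ and a list of pairs $(B_j,\Omega_j)$, $j=0,\dots,\ell$, with $\Omega_j\succ0$ and $\ell<2M^2$. Put $\sigma^2=a^\top\Omega_0a$ and

$$r=\frac{a^\top(y-B_0w)}{\sigma},\qquad m_j=\frac{a^\top(B_j-B_0)w}{\sigma},\qquad v_j=\frac{a^\top\Omega_ja}{\sigma^2}.$$

If $y\sim\mathcal N(B_jw,\Omega_j)$, then $r$ has the $\mathcal N(m_j,v_j)$ density $g_j$. Define

$$D_j=\frac{v_j\partial_r+r-m_j}{1+v_j+|m_j|},\qquad D=D_\ell^{2^{\ell-1}}\cdots D_2^{2}D_1 .$$

Then $Dg_0=qg_0$ for a polynomial $q$. Let $\|q\|$ be the Euclidean norm of its coefficients, $D^*$ the formal adjoint of $D$, and $L=2^{2M^2}$. Set

$$h(w,y)=D^*\!\left[(1-r^2)_+^L\frac{q}{\|q\|}\right](r),\qquad \mu(w)=\frac1{\|q\|}\int(1-r^2)_+^Lq^2g_0\,dr, \tag{5}$$

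with $h=\mu=0$ when $q=0$. Lemma 4 shows that $h$ has mean $\mu(w)$ under pair $0$ and mean zero under the others.

Let $I_T$ be the set of even dates in $[2,T-1]$. For a candidate $\theta'$, define

$$\Delta_T(\theta')=\sup\Big|\,|I_T|^{-1}\sum_{t\in I_T}h(w_t,y_t)\Big|.$$

The supremum runs over all $a$ and all lists in which every component of $\theta'$ appears with an index $j\ge1$. Let $\tilde\theta_T$ minimize $\Delta_T$ to within $1/T$.

To estimate $p$, put $\tau=\lceil\sqrt{\log T}\rceil$. Let $h_k,\mu_k$ come from the list that starts with component $k$ of $\theta'$ and continues with its other components. Choose $a$ to maximize $\min_{j\ge1}\{|a^\top(B_j-B_0)|+|a^\top(\Omega_j-\Omega_0)a|\}$. Then $\hat p(\theta')$ is obtained by normalizing the rows of the $M\times M$ array

$$\hat\pi_k=|I_\tau|^{-1}\sum_{t\in I_\tau}\frac{h_k(w_t,y_t)}{\max\{\mu_k(w_t),\tau^{-1/4}\}}.$$

#### 2.2.2. Choosing among reflections

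Let $\eta_T=T^{-1/2}\log T$. Among candidates with $\Delta_T(\theta')\le\eta_T$ and $Q'(s)\succeq I/\tau$ for all $s$, let $\check\theta_T$ maximize, to within one,

$$\frac1M\sum_{s=1}^M\big\{\tau^2\operatorname{tr}Q'(s)-y_\tau^\top Q'(s)y_\tau\big\}. \tag{6}$$

The date $\tau$ is late enough for an explosion to be visible and early enough that it does not magnify the first-stage error.

Finally, let $\hat\theta_T$ minimize $\Delta_T$ to within $1/T$ on the ball of radius $T^{-1/4}$ around $\check\theta_T$, and put $\hat\phi_T=(\hat\theta_T,\hat p(\hat\theta_T))$. A step that is undefined returns a fixed value. For each $T$, all the criteria are semialgebraic in the data and parameters, so the choices can be made measurably.

## 3. Asymptotic theory

### 3.1. Regularity conditions

The integers $d$ and $M$ are fixed and known. We impose the following conditions throughout, and $\Theta$ denotes the resulting parameter space.

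* **(A1)** The $e_t$ are i.i.d. $\mathcal N(0,I)$ and independent of $S$, and every $\Sigma(s)$ is positive definite.
* **(A2)** All transition probabilities are positive, and $S_1$ has the stationary distribution.
* **(A3)** The matrices $G(1),\dots,G(M)$ are distinct.

**Remarks.** Condition (A3) separates the regimes and is preserved by reflection. The $A(s)$ may be singular and may have unit or explosive roots of any multiplicity. We assume neither local concavity nor a good starting value.

### 3.2. Asymptotic results

The two-sided parameter and the transition matrix can always be estimated.

**Theorem 1.** *For every $\phi\in\Theta$ the following hold.*

1. *There are a constant $C$ and random variables $Z_T$, with $Z_T=O_p(T^{-1/2})$ and $Z_T=O(\sqrt{\log T/T})$ almost surely, such that almost surely, for all large $T$ and all $\theta'$,*
$$\Delta_T(\theta)\le Z_T,\qquad \min\{1,\|\psi(\theta')-\psi(\theta)\|\}\le C\{\Delta_T(\theta')+Z_T\}.$$
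*In particular, $\|\psi(\tilde\theta_T)-\psi(\theta)\|=O_p(T^{-1/2})$.*
2. *If $\|\psi(\theta_T')-\psi(\theta)\|=O(T^{-1/4})$ almost surely, then $\hat p(\theta'_T)\to p$ almost surely, under the same matching of labels.*

So only reflections can be confused with the truth. The next result says exactly when they are. Call $\phi$ *testable* if some sequence of tests based on $y_1,\dots,y_T$ accepts with probability tending to one under $\phi$, and to zero under every other point of $\Theta$.

**Theorem 2.** *A parameter $\phi\in\Theta$ is testable if and only if it is not masked.*

*If $\phi$ is masked, there is $\kappa>0$ with the following property, which holds even when the regimes are observed. Every sequence of tests whose power tends to one at each $\phi^X$, $X\in\mathcal X_+(\phi)$, rejects under $\phi$ with probability at least $\kappa-o(1)$. If $\mathcal K(\phi)=\mathbb R^d$, then $\kappa=1$. In particular, no estimator is consistent at $\phi$ and at all its reflections.*

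The reason is that $\phi^X$ describes the process $\phi$ conditioned not to explode in the range of $X$. Each such event has probability zero, but under masking their union does not. With one regime, (4) can be solved on every explosive invariant subspace, and masking reduces to the singularity condition of Nielsen (2008). With several regimes, (4) is overdetermined.

**Theorem 3.** *We have $\hat\phi_T\to\phi$ almost surely under any one of these conditions:*

1. *The top Lyapunov exponent $\lim_t t^{-1}\log\|A(S_t)\cdots A(S_1)\|$ is at most zero.*
2. *The reflections of $\phi$ have only countably many distinct ranges. This holds if the $A(s)$ have finitely many common invariant subspaces, and in particular if they are irreducible.*
3. *The $A(s)$ commute and $\phi$ is not masked.*

*Suppose also that no nonzero symmetric $X$ satisfies $A(s)^\top XA(s)=X$ for all $s$. Then $\|\hat\theta_T-\theta\|=O_p(T^{-1/2})$. Thresholding the entries of $\hat\theta_T$ at $T^{-1/4}$ then recovers the zeros of every $A(s)$ and $Q(s)$ with probability tending to one.*

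For commuting coefficients, Theorems 2 and 3 leave no gap: either $\hat\phi_T$ is consistent, or no estimator is consistent at $\phi$ and its reflections.

Switching variances are known to identify structural shocks in stationary VARs (Lanne et al., 2010). Here they can rescue the coefficients themselves, and the number of regimes needed is sharp.

**Theorem 4.**

1. *Let $M\ge d$. For every $A(1),\dots,A(M)$, every $p$, and Lebesgue-almost every $(\Sigma(s))_s$ satisfying (A3), $\hat\phi_T\to\phi$ almost surely.*
2. *Let $M<d$ and $A(s)=2I$ for all $s$. Then $\phi$ is masked for a nonempty open set of covariances.*

One might expect the commutativity assumption in Theorem 3 to be removable. It cannot be removed for any estimator.

**Proposition 1.** *For $d=10$ and $M=2$ there is a compact subset of $\Theta$ whose points are all testable, but on which no estimator is consistent, even when the regimes are observed.*

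## 4. The Monte Carlo design

Experiment 2 of Maung (2021) has $M=2$, $A(1)=A=-A(2)$, $\Sigma(1)_{ij}=0.7^{|i-j|}$ and $\Sigma(2)_{ij}=0.4^{|i-j|}$. The matrix $A$ has two equal tridiagonal blocks of size $n=d/2$, with $0.5$ on the diagonal and $-0.45$ beside it. The eigenvalues and eigenvectors of a block are

$$0.5+0.9\cos\frac{k\pi}{n+1},\qquad \Big((-1)^i\sin\frac{ik\pi}{n+1}\Big)_{i\le n},\qquad k=1,\dots,n.$$

The explosive roots are approximately $1.279$ for $d=10$, and $1.346$ and $1.189$ for $d=16$. Each is double.

Let $\mathcal L_T$ be the likelihood with the regimes summed out. The Lasso and one-step SCAD criteria both have the form

$$T^{-1}\log\mathcal L_T(\phi')-\sum_j\lambda_{j,T}|\theta'_j|,\qquad \max_j\lambda_{j,T}\to0, \tag{7}$$

with nonnegative weights that may depend on the data.

**Proposition 2.** *Let $M=2$ and $A(1)=A=-A(2)$. Suppose $A$ is symmetric, its eigenvalues lie in $(-1,1)\cup(1,\infty)$, and some eigenvalue $\rho>1$ is repeated. Then, whatever the covariances, almost surely some neighbourhood of $\theta$ contains the $\theta$-part of no local maximizer of (7) for all large $T$.*

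Both penalized estimators are thus inconsistent in this design, however they are initialized.

Nevertheless, the design is not masked. The range of a positive reflection is spanned by explosive eigenvectors $f$. Subtracting the two equations in (4) gives $f^\top\{\Sigma(1)-\Sigma(2)\}f=0$. At the unit explosive eigenvectors supported on the first block, this form equals, to two decimals, $-0.26$ for $d=10$, and $-0.26$ and $-0.27$ for $d=16$. It therefore vanishes on at most two lines of each explosive eigenspace, and $\mathcal K(\phi)$ lies in finitely many hyperplanes.

Moreover, (A3) holds, the coefficients commute, and no two eigenvalues of $A$ have product one. By Theorem 3, $\hat\theta_T$ is root-$T$ consistent and recovers the sparsity pattern.

The change in variance is essential. If $\Sigma(1)=\Sigma(2)$, every explosive eigenvector spans the range of a positive reflection. Then $\mathcal K(\phi)=\mathbb R^d$, and Theorem 2 applies with $\kappa=1$.

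These are asymptotic statements about the printed design in exact arithmetic. We have not replicated the reported simulations.

## 5. Concluding remarks

Without stationarity, a Gaussian MS-VAR with latent regimes can be estimated up to reflection, and masking is the exact obstruction to testing it. This obstruction is the same whether or not the regimes are observed.

Our results are for fixed dimension, one lag and Gaussian errors. The estimator shows what is statistically possible, and we make no claim that it is efficient to compute or accurate in small samples. For explosive, noncommuting coefficients whose reflections have uncountably many ranges, we characterize testing but not point estimation. Proposition 1 shows that the two questions differ there.

## References

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36, 192–236.

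Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Douc, R., Moulines, É., Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.* 32, 2254–2304.

Dufour, J.-M., Torrès, O. (2000). Markovian processes, two-sided autoregressions and finite-sample inference for stationary and nonstationary autoregressive processes. *J. Econometrics* 99, 255–289.

Francq, C., Roussignol, M. (1998). Ergodicity of autoregressive processes with Markov-switching and consistency of the maximum-likelihood estimator. *Statistics* 32, 151–173.

Hall, S. G., Psaradakis, Z., Sola, M. (1999). Detecting periodically collapsing bubbles: a Markov-switching unit root test. *J. Appl. Econometrics* 14, 143–154.

Hespanhol, P., Aswani, A. (2019). Statistical consistency of set-membership estimator for linear systems. arXiv:1903.07552.

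Lancaster, P., Rodman, L. (1995). *Algebraic Riccati Equations*. Oxford University Press.

Lanne, M., Lütkepohl, H., Maciejowska, K. (2010). Structural vector autoregressions with Markov switching. *J. Econ. Dyn. Control* 34, 121–131.

Levy, B. C., Frezza, R., Krener, A. J. (1990). Modeling and estimation of discrete-time Gaussian reciprocal processes. *IEEE Trans. Automat. Control* 35, 1013–1023.

Li, X., Safikhani, A., Shojaie, A. (2022). Estimation of high-dimensional Markov-switching VAR models with an approximate EM algorithm. arXiv:2210.07456.

Liu, A., Moitra, A. (2021). Settling the robust learnability of mixtures of Gaussians. *Proc. STOC 2021*.

Maung, K. (2021). Estimating high-dimensional Markov-switching VARs. arXiv:2107.12552.

Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: strong consistency and lag order determination. Nuffield College discussion paper.

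Ogawara, M. (1951). A note on the test of serial correlation coefficients. *Ann. Math. Statist.* 22, 115–118.

Phillips, P. C. B., Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory* 29, 808–837.

Sarkar, T., Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *Proc. ICML 2019*.

Sayedana, B., Afshari, M., Caines, P. E., Mahajan, A. (2021). Strong consistency and rate of convergence of switched least squares system identification for autonomous Markov jump linear systems. arXiv:2112.10753.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A. Proofs for sections 3 and 4

Positive constants $c,C$ may depend on $\phi$ and change between lines. We write $\mathcal X,\mathcal X_+,\mathcal K$ for the sets attached to $\phi$. Almost surely,

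$$\Lambda=\sup_t t^{-1}\sum_{u\le t}|e_u|^2<\infty,\qquad\text{and hence}\qquad |y_t|=O(e^{Ct}).$$

We use two groups of standard facts.

**(F1)** (Bochnak et al., 1998, Chapters 2 and 9.) A semialgebraic set is a finite disjoint union of smooth manifolds. For a semialgebraic map on a set of dimension at most $n$, the points with infinite fibre form a set of dimension below $n$. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|^b\le C|f|$ for some $b>0$ (Łojasiewicz's inequality).

**(F2)** Let $\{h_\vartheta\}$ be a uniformly bounded family with $h_\vartheta(x)$ semialgebraic in $(\vartheta,x)$. For independent $x_1,\dots,x_n$, put $Z=\sup_\vartheta|n^{-1}\sum_i\{h_\vartheta(x_i)-Eh_\vartheta(x_i)\}|$. Then
$$P(\sqrt n\,Z>C+z)\le e^{-cz^2}\qquad(z>0),$$
with constants depending only on the family. Indeed, the family is VC-subgraph (van den Dries, 1998, Chapter 5). Symmetrization and the entropy bound give $EZ\le C/\sqrt n$ (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6), and the bounded differences inequality gives the tail. The $x_i$ need not be identically distributed.

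Expanding the squares and using $R(s)-R^X(s)=X$ gives, for $X\in\mathcal X$ and all $x,y,s$,

$$y^\top Xy-x^\top Xx=|y-A^X(s)x|^2_{Q^X(s)}-|y-A(s)x|^2_{Q(s)}. \tag{8}$$

We also have

$$Q^X(s)\{y-A^X(s)x\}=Xy+Q(s)\{y-A(s)x\}. \tag{9}$$

In particular,

$$y=A(s)x\quad\Longrightarrow\quad y^\top Xy-x^\top Xx\ge c|Xy|^2. \tag{10}$$

Let $\mathcal W$ be the sum of the ranges of all reflections. Since $0\in\mathcal X$ and $\mathcal X(\phi^X)=\mathcal X-X$, this space is the same for $\phi$ and every $\phi^X$.

**Lemma 1.** *Each $A(s)^\top$ maps the range of each reflection onto itself. The description (4) holds, and $\mathcal X$ is compact.*

*Proof.* By (3), the range $W$ of a reflection satisfies $W\subseteq A(s)^\top W$. Comparing dimensions gives equality.

For any invariant $W$ we have $F^\top A(s)=\bar A(s)F^\top$. If $X=FJ^{-1}F^\top$ and $Q(s)+X\succ0$, then

$$XA^X(s)=X\{I+\Sigma(s)X\}^{-1}A(s)=F\{J+F^\top\Sigma(s)F\}^{-1}\bar A(s)F^\top .$$

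So (3) reads $J^{-1}=\bar A(s)^\top\{J+F^\top\Sigma(s)F\}^{-1}\bar A(s)$, which is equivalent to (4) by inversion.

The set $\mathcal X$ is bounded because $-Q(s)\prec X\preceq R(s)$. Suppose $X_n\to X$ with $X_n\in\mathcal X$, and let $\{Q(s)+X\}v=0$. By Cauchy–Schwarz, for every $x$,

$$|v^\top G(s)x|^2\le v^\top Q^{X_n}(s)v\;\cdot\;x^\top\{R(s)-X_n\}x\to0 .$$

Hence $A(s)^\top Q(s)v=0$. But $Q(s)v=-Xv$ lies in $\mathcal W$, on which $A(s)^\top$ is bijective, so $v=0$. Thus $Q(s)+X\succ0$, and (3) passes to the limit. ∎

On a given sample path, call $X\in\mathcal X$ *quiet* if $|Xy_t|=O(\sqrt t)$. This depends on $X$ only through its range.

**Lemma 2.** *On the event $\Lambda<\infty$:*

*(a) $y_t^\top Xy_t\ge c|Xy_t|^2-C\Lambda t$ for all $t$ and all $X\in\mathcal X$.*

*(b) If $X\in\mathcal X$ is not quiet, then $|X'y_t|$ grows at least geometrically, uniformly over $X'$ in a neighbourhood of $X$ in $\mathcal X$.*

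*In addition:*

*(c) If $X\in\mathcal X$ has a positive eigenvalue, then the top Lyapunov exponent is positive and $X$ is almost surely not quiet.*

*Proof.* (a) Sum (8) along the path. The subtracted terms total at most $\Lambda t$. Keep only the last of the nonnegative terms, and bound it using (9) and the compactness of $\mathcal X$.

(b) Choose reflections $Y_1,\dots,Y_n$ of $\phi^X$ whose ranges span $\mathcal W$. Let $F$ be an orthonormal basis of $\mathcal W$, and put $\bar A_s=F^\top A^X(s)F$ and $H=F^\top(\sum_iY_i)F$. Each $\bar A_s$ is invertible by Lemma 1. Applying (10) to $\phi^X$ and summing over $i$ gives $\bar A_s^\top H\bar A_s-H\succ0$ for all $s$.

These inequalities are strict, so we may perturb $H$ to be invertible. Compute the inertia of
$$\begin{pmatrix}H^{-1}&\bar A_s\\ \bar A_s^\top&H\end{pmatrix}$$
from each of its two Schur complements. As $H$ and $H^{-1}$ have the same inertia, we get $\bar A_sH^{-1}\bar A_s^\top-H^{-1}\succ0$. Put $V(z)=z^\top FH^{-1}F^\top z$. By continuity, for all $X'\in\mathcal X$ near $X$,

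$$V(A^{X'}(s)^\top z)-V(z)\ge c|z|^2\qquad(z\in\mathcal W,\ s\le M).$$

Let $z_t=X'y_t$. The transpose of (3) gives $z_{t-1}=A^{X'}(S_t)^\top(z_t-X'\varepsilon_t)$. So $\gamma_t=-V(z_t)$ satisfies

$$\gamma_t-\gamma_{t-1}\ge 2c|z_t|^2-C|e_t|^2 .$$

In particular $\gamma_t\ge-C\Lambda t$. Since $|\gamma_t|\le C|z_t|^2$, there is also $\beta\in(0,1)$ with $\beta\gamma_t-\gamma_{t-1}\ge c|z_t|^2-C|e_t|^2$. Iterating from any date $t_0$ gives

$$\beta^{\,t-t_0+1}\gamma_t\ge c|X'y_{t_0}|^2-C\Lambda t_0\qquad(t\ge t_0),$$

with constants independent of $t_0$ and $X'$. Because $X$ is not quiet, some $t_0$ makes the right side exceed one at $X'=X$, and hence on a neighbourhood. There, $|X'y_t|^2\ge c\beta^{-(t-t_0)}$.

(c) Take $v$ with $v^\top Xv>0$, and let $x_1=v$ and $x_t=A(S_t)x_{t-1}$. For fixed $X$ we have $|x^\top Xx|\le C|Xx|^2$. So (10) shows that $x_t^\top Xx_t$, and with it $|Xx_t|$, grows geometrically along every regime path. This proves the first claim.

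Adding $\alpha v$ to $\varepsilon_1$ adds $\alpha x_t$ to $y_t$. Given $S$ and the later errors, the values of $\varepsilon_1$ that make $X$ quiet therefore meet each line parallel to $v$ at most once. They form a null set by Fubini's theorem. ∎

**Lemma 3.** *The set $\mathcal X_+$ is compact. On an enlarged probability space there is a random vector $\xi\in\mathbb R^d$ with these properties.*

*(a) Given $S$, the pair $(\xi,\{y_t\})$ is centred Gaussian and $\xi$ is nondegenerate.*

*(b) Almost surely, every quiet $X\in\mathcal X_+$ has $X\xi=0$.*

*(c) For $X\in\mathcal X_+$ and given $S$, the Gaussian conditional law of $\{y_t\}$ given $X\xi=0$ is its law under $\phi^X$.*

*Proof.* For $X\in\mathcal X_+$ we have $J\succ0$. By (4), each $A(s)^\top$ expands the $J$-norm on the range of $X$ by a factor bounded away from one.

Let $\mathcal W_+$ be the sum of these ranges, which is a sum of finitely many of them. Let $F$ be an orthonormal basis of $\mathcal W_+$, $\bar A(s)=F^\top A(s)F$, and $\Pi_t=\bar A(S_t)\cdots\bar A(S_1)$. Then $\|\Pi_t^{-1}\|\le C\beta^t$ for some $\beta<1$. Define

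$$\xi=F\sum_{t\ge1}\Pi_t^{-1}F^\top\varepsilon_t+\xi',$$

where $\xi'$ is an independent standard normal vector in $\mathcal W_+^\perp$. This gives (a), with a bounded conditional covariance.

Now let $F,\bar A(s),\Pi_t$ refer to the range of one $X\in\mathcal X_+$. By invariance,
$$F^\top\xi=\sum_t\Pi_t^{-1}F^\top\varepsilon_t=\lim_t\Pi_t^{-1}F^\top y_t,$$
which proves (b). Also

$$F^\top\xi=\Pi_T^{-1}(F^\top y_T+\zeta_T),\qquad \zeta_T=\sum_{t>T}\Pi_T\Pi_t^{-1}F^\top\varepsilon_t .$$

Given $S$, the vector $\zeta_T$ is independent of $y_1,\dots,y_T$. Substituting (4) makes its covariance series telescope to $J$. Conditioning on $F^\top\xi=0$ therefore multiplies the density of $(y_1,\dots,y_T)$ by a constant times $\exp(-y_T^\top Xy_T/2)$. By (8), passing from $\phi$ to $\phi^X$ does the same. This proves (c).

Taking $T=0$ shows $J=\operatorname{Var}(F^\top\xi\mid S)\preceq CI$. Hence $\mathcal X_+$ is bounded away from zero, and it is compact by Lemma 1. ∎

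**Lemma 4.** *The functions in (5) form uniformly bounded semialgebraic families. If $y\sim\mathcal N(B_jw,\Omega_j)$, then $Eh(w,y)=\mu(w)1\{j=0\}$. With $\delta_j=\min\{1,|m_j|+|v_j-1|\}$,*

$$\mu(w)\ge c\,\delta_1\prod_{j\ge2}\delta_j^{\,b}, \tag{11}$$

*where $b,c>0$ depend only on $M$.*

*Proof.* The function $h$ is a polynomial in $r$ on $[-1,1]$ and is zero elsewhere. Its coefficients are semialgebraic, and they are bounded because those of each $D_j$ are. The function $\mu$ is a fixed quadratic form in the coefficients of $q$, divided by $\|q\|$.

Each $D_i$ maps $ug_j$, with $u$ a polynomial, to a polynomial multiple of $g_j$, and raises the degree by at most one. The operator $D_j$ maps $ug_j$ to a multiple of $u'g_j$. Only $2^{j-1}-1$ factors act before $D_j^{2^{j-1}}$, so $Dg_j=0$ for $j\ge1$. Integration by parts gives the stated means. Equivalence of norms on polynomials of bounded degree gives $\mu\ge c\|q\|$.

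On $ug_0$, the operator $D_j$ acts by $u\mapsto\alpha_ju'+\lambda_ju$, where $\alpha_j\in[0,1]$ and

$$\lambda_j(r)=\frac{(1-v_j)r-m_j}{1+v_j+|m_j|},\qquad c\,\delta_j\le\|\lambda_j\|\le1 .$$

Comparing leading terms shows that this map is injective when $\lambda_j\ne0$. By Łojasiewicz's inequality, its least singular value on polynomials of degree at most $L$ is bounded below by a constant times a fixed power of $\|\lambda_j\|$. The first factor $D_1$ sends $1$ to $\lambda_1$. Multiplying these bounds proves (11). ∎

### A.1. Proof of Theorem 1

Condition on $S$ and the odd observations. Let $Z_T$ be the supremum in (F2) for the functions $h$ and the data $(w_t,y_t)$, $t\in I_T$. By (2), (F2) and Borel–Cantelli, $Z_T$ has the stated orders. Lemma 4 gives $\Delta_T(\theta)\le Z_T$.

Next condition on $S$ and the even observations. Within each residue class of even $t$ modulo four, the $w_t$ are independent Gaussian vectors with covariance at least $cI$. Applying (F2) to indicators of slabs gives, almost surely and for every $\delta>0$,

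$$\sup_{|f|=1}|I_T|^{-1}\#\{t\in I_T:|f^\top w_t|<\delta\}\le C\delta+o(1). \tag{12}$$

By (A2), the frequency of $k_t=k$ in $I_T$ tends to $\pi_k=P(k_1=k)>0$.

**Proof of (1).** Fix $k$ and any $\theta'$. Form the list whose pair $0$ is the true component $k$, followed in any order by the other true components and all components of $\theta'$. Let $\rho_j$ be the distance between pairs $j$ and $0$. There is a unit vector $a$ with

$$|a^\top(B_j-B_0)|+|a^\top(\Omega_j-\Omega_0)a|\ge c\rho_j\quad\text{for all }j,$$

where $c$ depends only on $d$ and $M$. To see this, normalize the nonzero differences. The maximum over $a$ of the minimum over $j$ is then a continuous positive function on a compact set.

Fix a small $\delta$. By (12), for large $T$ at least $\pi_k|I_T|/2$ dates have $k_t=k$ and
$$|a^\top(B_j-B_0)w_t|\ge\delta|a^\top(B_j-B_0)|\quad\text{for every }j.$$
At these dates $\delta_j\ge c\bar\rho_j$, where $\bar\rho_j=\min\{1,\rho_j\}$. The conditional mean of $h(w_t,y_t)$ is $\mu(w_t)1\{k_t=k\}\ge0$. So (11) gives, uniformly in $\theta'$,

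$$\Delta_T(\theta')+Z_T\ge c\,\bar\rho_1\prod_{j\ge2}\bar\rho_j^{\,b}. \tag{13}$$

The claim is trivial unless the left side is below a small constant, so assume that it is. The true components are distinct by (A3). Thus (13) forces some component of $\theta'$ to be close to each true one. There are $M^2$ of each, so this matching is a bijection.

Now place the match of component $k$ at $j=1$. All other $\bar\rho_j$ are then bounded below, and (13) gives $\rho_1\le C\{\Delta_T(\theta')+Z_T\}$.

Finally, if component $(i,i')$ of $\theta'$ matches the true component $(s,s')$, then (2) shows that $G'(i)$ is close to $G(s)$ and $G'(i')$ is close to $G(s')$. By (A3), the matching is induced by one permutation of the regimes. As $\psi$ is a smooth function of the components, the bound follows.

**Proof of (2).** The functions $\epsilon h/\max\{\mu,\epsilon\}$, $0<\epsilon\le1$, form a bounded semialgebraic family. By (F2), we may replace each summand of $\hat\pi_k$ by its integral under the true conditional law, at an almost sure cost of $O(\tau^{-1/4}\sqrt{\log\tau})$.

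For $t\in I_\tau$, the true conditional law differs from that under $\theta'_T$ by $O(T^{-1/4}e^{C\tau})=o(\tau^{-1/4})$ in total variation. Hence

$$\hat\pi_k=|I_\tau|^{-1}\sum_{t\in I_\tau}1\{k_t=k\}\frac{\mu_k(w_t)}{\max\{\mu_k(w_t),\tau^{-1/4}\}}+o(1).$$

The components of $\theta_T'$ stay apart. By (11) and (12), for each $\delta>0$ the values $\mu_k(w_t)$ are bounded away from zero outside a fraction $C\delta+o(1)$ of the dates. Thus $\hat\pi_k\to\pi_k$. ∎

### A.2. Proof of Theorem 2

**Unmasked parameters.** By Theorem 1, $(\psi(\tilde\theta_T),\hat p(\tilde\theta_T))$ is consistent throughout $\Theta$. Choose $\epsilon_T\to0$ so slowly that, under $\phi$, its error is at most $\epsilon_T$ with probability tending to one. Accept $\phi$ when all three of the following hold:

(i) this estimate is within $\epsilon_T$ of $(\psi(\theta),p)$;

(ii) $y_T^\top Xy_T\ge-T^2$ for all $X\in\mathcal X$;

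(iii) $y_T^\top Xy_T>T^2$ for all $X\in\mathcal X_+$.

Under $\phi$, condition (ii) holds eventually by Lemma 2(a). Since $\mathcal K$ is null, Lemma 3 shows that almost surely no element of $\mathcal X_+$ is quiet. Cover this compact set by finitely many of the neighbourhoods in Lemma 2(b). Lemma 2(a) then gives (iii) eventually.

Under an alternative with a different $(\psi,p)$, condition (i) fails with probability tending to one. Every other alternative is some $\phi^X$ with $X\ne0$, and $-X$ is one of its reflections. Apply Lemma 2 under $\phi^X$. If $X$ has a negative eigenvalue, then $-y_T^\top Xy_T$ grows geometrically and (ii) fails. Otherwise $X\in\mathcal X_+$, part (a) gives $y_T^\top Xy_T=O(T)$, and (iii) fails.

**Masked parameters.** Put $\kappa=P_\phi(\xi\in\mathcal K)$. It is positive, and equals one if $\mathcal K=\mathbb R^d$.

Partition the semialgebraic set $\mathcal X_+$ into finitely many smooth manifolds on which the rank is constant. Let $\nu$ be a probability measure with a positive density on each of them, and let $\bar P=\int P_{\phi^X}\,\nu(dX)$, a law for the whole path $(S,y)$. We claim that

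$$P_\phi(\,\cdot\;,\ \xi\in\mathcal K)\ll\bar P. \tag{14}$$

Given $S$, write $y=y^\circ+\Gamma_S\xi$, with $\Gamma_S$ linear and $y^\circ$ independent of $\xi$. Let $E$ be a $\bar P$-null event, and put
$$\chi(v)=P\{(S,y^\circ+\Gamma_Sv)\in E\}.$$
Given $S$ and $X\xi=0$, the law of $\xi$ is equivalent to Lebesgue measure on $\ker X$. By Lemma 3(c) and Fubini's theorem, $\chi=0$ almost everywhere on $\ker X$ for $\nu$-almost every $X$.

Over each manifold of the partition, the pairs $(X,v)$ with $Xv=0$ form a smooth vector bundle. We have shown that $\chi(v)=0$ almost everywhere on each bundle. The images of the bundles under $(X,v)\mapsto v$ cover $\mathcal K$.

By Sard's theorem, almost every point of $\mathcal K$ is the image of a point at which one of these maps is a submersion. Near such a point the map is a coordinate projection in suitable charts, so $\chi=0$ almost everywhere near its image. Taking a countable cover, we get $\chi=0$ almost everywhere on $\mathcal K$. Since $\xi$ has a density given $S$, this proves (14).

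Suppose the acceptance probabilities of a sequence of tests tend to zero under every $\phi^X$, $X\in\mathcal X_+$. By dominated convergence they do so under $\bar P$, and by (14) they do so under $P_\phi$ on $\{\xi\in\mathcal K\}$. The rejection probability under $\phi$ is therefore at least $\kappa-o(1)$.

Finally, reflection adds $MX$ to $\sum_sQ(s)$, and $\mathcal X_+$ is bounded away from zero. So these $\phi^X$ stay away from $\phi$ under every relabelling. An estimator consistent at all of them and at $\phi$ would give a test that contradicts the bound just proved. ∎

### A.3. Proof of Theorem 3

We first show that, under each condition, almost surely

$$\text{every quiet reflection is negative semidefinite.} \tag{15}$$

Under condition 1, Lemma 2(c) rules out reflections with a positive eigenvalue. Under condition 2, apply Lemma 2(c) to one such reflection for each of the countably many possible ranges.

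Under condition 3, let $X$ be quiet with a positive eigenvalue, and let $W$ be its range. Evaluating (4) at a complex eigenvector shows that $A(1)^\top$ has no eigenvalue of modulus one on $W$. If all these eigenvalues were inside the unit circle, iterating (4) would give $J\prec0$, which is false. So the explosive spectral subspace $W^u\subseteq W$ of $A(1)^\top$ is nonzero.

Iterating (4) backward shows that the form $J$ is positive definite on $W^u$. By commutativity, $W^u$ is invariant under every $A(s)^\top$. Restricting (4) to $W^u$ thus gives a positive reflection with range $W^u$, which is quiet because $W^u\subseteq W$. Lemma 3(b) then gives $\xi\in\mathcal K$, an event of probability zero. This proves (15).

**Consistency.** By Theorem 1, almost surely $\theta$ is eventually feasible in (6), and every feasible $\theta'$ satisfies $\|\psi(\theta')-\psi(\theta)\|\le C\eta_T$ after relabelling.

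Consider the tuples $(Q'(s),G'(s),R'(s))_s$ whose two-sided parameter is within distance one of $\psi(\theta)$ and for which every matrix
$$\begin{pmatrix}Q'(s)&G'(s)\\ G'(s)^\top&R'(s)\end{pmatrix}$$
is positive semidefinite of rank at most $d$. They form a compact semialgebraic set on which $\psi$ is linear. Those with all $Q'(s)\succ0$ are exactly the tuples that come from a parameter $\theta'$.

By Łojasiewicz's inequality, for some $\alpha>0$ the tuple of $\check\theta_T$ lies within $C\eta_T^\alpha$ of a tuple whose two-sided parameter equals $\psi(\theta)$. Since $\check Q(s)\succeq I/\tau$ and $\tau\eta_T^\alpha\to0$, that tuple has positive definite $Q$-blocks. It therefore comes from $\theta^{X_T}$ for some $X_T\in\mathcal X$.

As $\eta_T^\alpha(\tau^2+|y_\tau|^2)\to0$, comparing (6) at $\check\theta_T$ and at $\theta$ gives, eventually,

$$\tau^2\operatorname{tr}X_T-y_\tau^\top X_Ty_\tau\ge-2 .$$

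Lemma 2(a) now yields $\operatorname{tr}X_T\ge-O(1/\tau)$ and $|X_Ty_\tau|=O(\tau)$. Let $X$ be any limit point of $X_T$ in the compact set $\mathcal X$. The first bound gives $\operatorname{tr}X\ge0$. The second, with Lemma 2(b), shows that $X$ is quiet. By (15), $X=0$.

Hence $\check\theta_T\to\theta$ and $\hat\theta_T\to\theta$. Also $\|\psi(\hat\theta_T)-\psi(\theta)\|=O(T^{-1/4})$, so $\hat p(\hat\theta_T)\to p$ by Theorem 1.

**Rate.** Use $(Q(s),G(s))_s$ as coordinates. A vector in the kernel of the derivative of $\psi$ at $\theta$ has $\dot G(s)=0$ and $\dot Q(s)=A(s')^\top\dot Q(s')A(s')$ for all $s,s'$. The $\dot Q(s)$ then equal one matrix $X$ with $A(s)^\top XA(s)=X$ for all $s$, which is zero by assumption.

Thus $\|\theta'-\theta\|\le C\|\psi(\theta')-\psi(\theta)\|$ near $\theta$. It follows that $\|\check\theta_T-\theta\|=O(\eta_T)$, so the final ball eventually contains $\theta$. Then $\Delta_T(\hat\theta_T)\le Z_T+1/T$, and Theorem 1 gives the rate. The thresholding claim follows at once. ∎

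### A.4. Proof of Theorem 4

**Proof of (1).** Fix the $A(s)$ and a rank $r\ge1$. Consider the semialgebraic set of triples $(W,J,(\Sigma(s))_s)$ that satisfy (4), where $W$ is an invariant subspace of dimension $r$ and $J$ is a quadratic form on it. Given $(W,J)$, the restriction of each $\Sigma(s)$ to $W$ is prescribed. The dimension of the set is therefore at most

$$\frac{Md(d+1)}2+r(d-r)-\frac{(M-1)r(r+1)}2 .$$

When $M\ge d$, this is at most $Md(d+1)/2$, the dimension of the space of covariances. By (F1), almost every choice of covariances has finitely many reflections. Condition 2 of Theorem 3 applies.

**Proof of (2).** With $A(s)=2I$, equation (4) shows that $f\neq0$ spans the range of a positive reflection exactly when $f^\top\Sigma(s)f$ does not depend on $s$.

Let $u_1,\dots,u_d$ be the standard basis. Start from $\Sigma(1)=I$ and $\Sigma(s)=I+(u_1u_s^\top+u_su_1^\top)/2$ for $2\le s\le M$, which satisfy (A1) and (A3). The equations become $f_1f_s=0$ for $2\le s\le M$. Fix $f_1=1$ and $f_{M+1}=z$, and set all later coordinates to zero. The Jacobian in $(f_2,\dots,f_M)$ is the identity.

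By the implicit function theorem, there is $z_0>0$ such that all nearby covariances admit a continuous curve of solutions $f(z)$, $|z|\le z_0$, close to $u_1+zu_{M+1}$. For every $x$ near $u_{M+1}$, the function $f(z)^\top x$ changes sign along this curve. So $\mathcal K$ contains an open set. ∎

### A.5. Proof of Proposition 1

Fix $p$, and let $\phi_1$ be the bivariate model with

$$A_1(1)=\begin{pmatrix}2&0\\0&\frac12\end{pmatrix},\quad A_1(2)=\begin{pmatrix}2&\frac12\\ \frac12&\frac12\end{pmatrix},\quad \Sigma_1(s)=A_1(s)XA_1(s)^\top-X,\quad X=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Direct calculation gives
$$Q_1(1)=\begin{pmatrix}\frac13&0\\0&\frac43\end{pmatrix},\qquad Q_1(2)=\frac1{35}\begin{pmatrix}16&-12\\-12&44\end{pmatrix}.$$
Hence (A1) and (A3) hold and $Q_1(s)+X\succ0$. By (4), $X$ is a reflection. Let $\phi_2=\phi_1^X$, so that $A_2(s)=XA_1(s)^{-\top}X$. Both pairs of coefficient matrices are irreducible, and both $A_i(1)$ have the eigenvalue $1/2$.

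For a subspace $E\subset\mathbb R^5$ of dimension two or three, with orthogonal projector $P_E$, define $\phi_E$ on $\mathbb R^2\otimes\mathbb R^5$ by

$$A_E(s)=A_1(s)\otimes P_E+A_2(s)\otimes P_{E^\perp},\qquad Q_E(s)=Q_1(s)\otimes I+X\otimes P_{E^\perp}.$$

Here $G_E(s)=G_1(s)\otimes I$, so (A3) holds. Since $\sum_sQ_E(s)$ determines $E$, the two dimensions give two disjoint compact subsets of $\Theta$.

Every nonzero subspace invariant under both $A_E(s)^\top$ contains a minimal one, which projects isomorphically onto one of the five irreducible bivariate blocks. So $A_E(1)^\top$ has the eigenvalue $1/2$ on it, and (4) has no solution $J\succ0$. Thus $\mathcal X_+(\phi_E)$ is empty, and $\phi_E$ is testable by Theorem 2.

Condition on $S$ and consider the bivariate process under $\phi_i$. By the Markov property and reverse martingale convergence, $\bar y_t=\lim_TE(y_t\mid y_T)$ exists in $L^2$. The process $\bar y$ is Gaussian, and its finite-dimensional covariance matrices have rank at most two. So it has the law of $\alpha_1x_{i1}+\alpha_2x_{i2}$, where the sequences $x_{i1},x_{i2}$ depend only on $S$ and $\alpha_1,\alpha_2$ are independent standard normals.

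The remainder $y-\bar y$ is independent of $\bar y$, and its law is the limit of the law of $y$ given $y_T=0$. This law is the same for $i=1,2$, because by (8) the likelihood ratio depends on the observations only through $y_T$.

Independent copies of a centred Gaussian process are jointly invariant under rotation. Under $\phi_E$, the observations therefore have the law of

$$z+\sum_{l=1}^2\big(x_{1l}\otimes a_l+x_{2l}\otimes b_l\big),\qquad a_l\sim\mathcal N(0,P_E),\quad b_l\sim\mathcal N(0,P_{E^\perp}).$$

All the random terms are independent, and the law of $z$ does not depend on $E$.

Draw $E$ uniformly among the subspaces of a given dimension. The law of $(a_1,a_2,b_1,b_2)$ is then orthogonally invariant, so it is uniform on each orbit given the Gram matrix. That matrix is block diagonal. Its blocks are independent $2\times2$ Wishart matrices with $\dim E$ and $5-\dim E$ degrees of freedom. For both $\dim E=2$ and $\dim E=3$, they have a positive density on all pairs of positive definite matrices.

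The two mixture laws of $(S,y)$ are thus equivalent. A consistent estimator would determine $\dim E$ with probability tending to one under both, which is impossible. ∎

### A.6. Proof of Proposition 2

Let $\sigma_t$ be the product of the signs of the regimes up to date $t$, and let $\rho_1,\dots,\rho_n$ be the distinct explosive eigenvalues. Solving the explosive coordinates forward gives

$$\sigma_ty_t=\sum_{i=1}^n\rho_i^t\xi_i+u_t,\qquad |u_t|\le U_t=C\sum_{j\in\mathbb Z}\beta^{|j|}|e_{t+j}| .$$

Here $\xi_i$ lies in the eigenspace of $\rho_i$, $\beta<1$, and $\{e_t\}$ is extended to all integers. The sequence $U_t$ is stationary, ergodic and square integrable.

Since $\rho$ is repeated, its eigenspace contains a unit vector $f$ orthogonal to every $\xi_i$. Put $z_t=f^\top y_t$, so that $|z_t|\le U_t$. The rest of the argument is pathwise.

Suppose that local maximizers satisfy $\theta'\to\theta$ along a subsequence. Replace each $Q'(s)$ by $Q'(s)+\gamma ff^\top$, keeping $G'(s)$ and the parameters of the chain fixed. At $\gamma=0$, the derivative of the log transition density in regime $s$ is

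$$\tfrac12\big\{f^\top\Sigma'(s)f-z_t^2+(f^\top A'(s)y_{t-1})^2\big\}.$$

The derivative of $\log\mathcal L_T$ is an average, over regime paths, of sums of these terms. Since $z_T^2=o(T)$,

$$\frac{d}{d\gamma}\,T^{-1}\log\mathcal L_T\Big|_{\gamma=0}\ge c-o(1)+\frac1{2T}\sum_{t<T}\Big\{\min_s(f^\top A'(s)y_t)^2-z_t^2\Big\}. \tag{16}$$

Now

$$f^\top A'(s)y_t=\pm\rho z_t+\sigma_tb_s(t)+o(1)U_t,\qquad b_s(t)=\sum_i\rho_i^t\,f^\top\{A'(s)-A(s)\}\xi_i,$$

where the $o(1)$ is uniform in $t$.

For $0<\epsilon<K'$, any sum $b(t)=\sum_ic_i\rho_i^t$ satisfies $\epsilon\le|b(t)|\le K'$ at a number of integers bounded independently of the $c_i$. Indeed, $b$ takes each nonzero value at most $n$ times, so this set of real $t$ consists of at most $4n+1$ intervals. If one interval contains $t,\dots,t+m+n-1$, inverting a Vandermonde matrix gives $|c_i|\rho_i^{t+m}\le CK'$. Then $\epsilon\le CK'(\min_i\rho_i)^{-m}$, which bounds $m$.

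Take $K'=(\rho+2)K$, and consider a date with $U_t\le K$ outside the exceptional sets of $b_1$ and $b_2$. Let $T$ be large.

* If $|b_s(t)|>K'$, then $|f^\top A'(s)y_t|\ge K\ge|z_t|$.
* If $|b_s(t)|<\epsilon$, then $|f^\top A'(s)y_t|\ge|z_t|-2\epsilon$.

The summand in (16) is thus at least $-4K\epsilon$ at such a date, and it is at least $-U_t^2$ at every date. By the ergodic theorem, the lower limit of the last term in (16) is at least
$$-2K\epsilon-\tfrac12E(U_0^2;\,U_0>K).$$
Letting $\epsilon\to0$ and then $K\to\infty$ shows that this lower limit is nonnegative.

The derivative in (16) is therefore eventually at least $c/2$. The one-sided derivative of the penalty along the same path is $O(\max_j\lambda_{j,T})=o(1)$. So (7) increases for small $\gamma>0$, which contradicts local maximality. ∎
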